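# The Step Range of the Two-step Inertial Self-Adaptive Gradient Method in Finite Dimension

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The two-step inertial self-adaptive gradient algorithm for the Split Feasibility Problem (SFP) uses inertial parameters $\gamma_1,\gamma_2$ and a Polyak step with factor $\sigma=\beta\rho$. We study how far the range of $\sigma$ can be extended in dimension $d$. Let $0\le-\gamma_2\le\gamma_1$ and $\gamma_1-\gamma_2<1$, and put $\gamma=\gamma_1+\gamma_2$ and $\sigma_*=4(1-\gamma)^2/(1-\gamma+2\gamma^2+2\gamma_2)$. For $\sigma_*+Kd^{-2/3}\le\sigma\le2\sigma_*$, we construct a consistent problem in $\mathbb R^d$ on which the algorithm has a nonconstant periodic orbit. If also $\gamma>0$ and $-\gamma_2\le\gamma^4/4$, which covers one-step inertia with any $\gamma_1\in(0,1)$, we prove weak convergence for $0<\sigma\le\sigma_*+c(d\log 2d)^{-2/3}$ on every consistent problem whose operator has rank at most $d$. The constants $c,K>0$ depend only on $\gamma_1,\gamma_2$. For these parameters, every fixed dimension admits strictly larger steps than Hilbert space does, and the excess has order $d^{-2/3}$ up to a logarithmic factor.

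**KEYWORDS:** Split feasibility problem; inertial algorithm; Polyak step; periodic orbit; dimension dependence.

## INTRODUCTION

Let $\mathcal C\subseteq\mathcal H_1$ and $\mathcal Q\subseteq\mathcal H_2$ be closed convex subsets of real Hilbert spaces, and let $\mathcal B:\mathcal H_1\to\mathcal H_2$ be bounded and linear. The SFP asks for a point of

$$\mathcal S=\{x\in\mathcal C:\mathcal Bx\in\mathcal Q\}.\tag{1}$$

All problems in this paper are consistent, meaning that $\mathcal S\neq\emptyset$.

The CQ algorithm of Byrne (2002) applies projected gradient steps to $h(x)=\frac12\|(I-P_{\mathcal Q})\mathcal Bx\|^2$. López et al. (2012) removed its dependence on $\|\mathcal B\|$ by using Polyak's step. Vinh et al. (2023) added a projected inertial term, and Adamu et al. (2025) used two inertial terms in Euclidean spaces. Mohammed et al. (2026) combined these features in the algorithm TISGA (Algorithm 1 below). They present the passage from Euclidean to Hilbert spaces as a main advance, which raises the question of what that passage costs.

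Write $a=\gamma_1$, $b=-\gamma_2$, $\gamma=a-b$ and $\mu=1-\gamma$. We assume throughout that

$$0\le b\le a,\qquad a+b<1.\tag{A}$$

This includes all admissible parameters of Mohammed et al. (2026). Their step parameters enter the iteration only through $\sigma=\beta\rho$. Define

$$\kappa=\frac{\mu+2\gamma^2-2b}{2\mu^2},\qquad \sigma_*=\frac2\kappa.\tag{2}$$

For $b=0$, the condition $\sigma<\sigma_*$ is the known trade-off between relaxation and inertia for proximal methods (Attouch & Cabot, 2020). At $\sigma=2$ it becomes the bound $\gamma_1<1/3$ of Alvarez and Attouch (2001). For $\beta\le1$, the conditions of Mohammed et al. (2026) imply $\sigma\le\sigma_*$. Their proof needs $\beta\le1$ in its equation (7) and replaces $P_{\mathcal C}v_n$ by $v_n$ in its equation (11), so we do not rely on it.

We know of no earlier parameter condition for these algorithms that depends on the dimension. The closest results concern prescribed steps. Lessard et al. (2016) and Goujaud et al. (2023) construct cycles of fixed-step momentum methods, and Beretta et al. (2026) study how dimension affects the last-iterate error of the subgradient method.

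Our results are as follows.

1. Under (A), TISGA cycles on a problem in $\mathbb R^d$ whenever $\sigma_*+Kd^{-2/3}\le\sigma\le2\sigma_*$ (Theorem 7). The example has $\mathcal C=\mathbb R^d$, so it also applies to the scheme of Adamu et al. (2025).

2. Suppose in addition that
$$\gamma>0,\qquad b\le\gamma^4/4.\tag{B}$$
Then TISGA converges weakly, for arbitrary $\mathcal C$ and $\mathcal Q$, whenever $\operatorname{rank}\mathcal B\le d$ and $0<\sigma\le\sigma_*+c(d\log2d)^{-2/3}$ (Theorem 13).

Informally, a slowly turning orbit gains energy when $\sigma>\sigma_*$, but convexity forces it to keep entering new directions. The two theorems count the directions needed.

The next section collects preliminaries. We then prove the main results, evaluate the bounds at published parameter values, and conclude.

## PRELIMINARIES

The letters $c,K$ denote positive constants that may change from line to line. They and the constants in $O(\cdot)$ depend only on $(a,b)$. They can be chosen uniformly on compact parameter sets on which the relevant hypotheses hold.

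**Remark 1.** A point $p\in\mathcal Q$ equals $P_{\mathcal Q}x$ if and only if $\langle x-p,y-p\rangle\le0$ for all $y\in\mathcal Q$. The function $f(x)=\operatorname{dist}(\mathcal Bx,\mathcal Q)=\sqrt{2h(x)}$ is convex, $\|\mathcal B\|$-Lipschitz, and differentiable where it is positive.

**Definition 2.** A curve $\Gamma$ is *self-contracted* if, for each $\tau'$, the function $\tau\mapsto\|\Gamma(\tau)-\Gamma(\tau')\|$ is nonincreasing on $\tau\le\tau'$. The same definition applies to sequences. See Manselli and Pucci (1991) and Daniilidis et al. (2015).

**Lemma 3 (Opial, 1967).** *If $\|x_n-x^*\|$ converges for every $x^*\in\mathcal S$ and all weak cluster points of $(x_n)$ lie in $\mathcal S$, then $(x_n)$ converges weakly to a point of $\mathcal S$.*

**Lemma 4.** *Let $X$ be a bounded random vector in $\mathbb R^n$ with bounded density, and let $\operatorname{Ent}$ denote differential entropy.*

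*(a) If $\mathbb E\|X\|\le r$, then $\operatorname{Ent}X$ is at most the logarithm of the volume of a ball of radius $er$.*

*(b) Let $X'=X+\chi v$, where $v$ is fixed and $\chi$ is an independent Bernoulli variable of mean $p$. If $\Pr(X\in F)=0$, then*
$$\operatorname{Ent}X'-\operatorname{Ent}X\ge\Pr(X'\in F)\log(1/p).$$

*Proof.* These follow from standard facts in Cover and Thomas (2006). For (a), use nonnegativity of the relative entropy with respect to the density proportional to $e^{-n\|x\|/r}$, together with $n!\le n^n$.

In (b), the difference is the mutual information of $\chi$ and $X'$. This is the mean relative entropy of the conditional law of $\chi$ given $X'$ with respect to the law of $\chi$. That relative entropy is nonnegative, and it equals $\log(1/p)$ when $X'\in F$. □

## MAIN RESULTS

**Algorithm 1 (TISGA).** Choose $x_0,x_1,x_2\in\mathcal H_1$. For $n\ge2$, compute

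$$v_n=x_n+a(x_n-x_{n-1})-b(x_{n-1}-x_{n-2}),\qquad w_n=P_{\mathcal C}v_n,$$

$$s_n=\sigma\frac{h(w_n)}{\|\nabla h(w_n)\|^2}\nabla h(w_n),\qquad x_{n+1}=w_n-s_n,$$

with $s_n=0$ if $\nabla h(w_n)=0$. We keep the factor $\frac12$ in $h$, as in the convergence analysis of Mohammed et al. (2026).

Put $t=\sigma/2$ and $f_n=f(w_n)$. By consistency, $s_n=0$ exactly when $f_n=0$. Define the affine functions

$$\psi_n(y)=\langle s_n,w_n-y\rangle-\frac{\|s_n\|^2}{t},\qquad \ell_n(y)=f_n\Big(1+t\frac{\langle s_n,y-w_n\rangle}{\|s_n\|^2}\Big),\tag{3}$$

the second only when $f_n>0$. In that case $\ell_n$ is the linearization of $f$ at $w_n$. Hence $\ell_n\le f$, or equivalently

$$\psi_n(y)\ge-\frac{f(y)}{tf_n}\|s_n\|^2.\tag{4}$$

We also use the variables

$$z_n=\frac{x_n-ax_{n-1}+bx_{n-2}}{\mu},\qquad u_n=v_n-x_{n+1}=\mu(z_n-z_{n+1}).\tag{5}$$

By (A), the polynomial $q(\zeta)=1-a\zeta+b\zeta^2$ has no zero in the closed unit disc. Thus a periodic sequence $(z_n)$ determines a unique periodic sequence $(x_n)$ through (5).

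### Periodic orbits

**Lemma 5.** *Let $(z_n)$ be $N$-periodic in $\mathbb R^{d-1}$. Define $x_n,v_n,u_n$ from it as above, and put $w_n=v_n$ and $s_n=u_n$. Suppose that all $s_n$ are nonzero. Given numbers $f_n>0$, define $\psi_n,\ell_n$ by (3). Assume that some $I\subset\{0,\dots,N-1\}$ satisfies the following, with indices ranging over one period:*

*(i) for $m\ne n$, either $\ell_n(w_m)<f_m$, or $m,n\in I$ and $\ell_n=\ell_m$;*

*(ii) $\psi_n(0)\ge0$ for $n\in I$, and $\sum_{n\notin I}\psi_n(0)>0$.*

*Then Algorithm 1 has a nonconstant periodic orbit on a consistent problem with $\mathcal C=\mathbb R^d$, $\mathcal Bx=(x,0)$ and a polytope $\mathcal Q\subset\mathbb R^{d+1}$.*

*Proof.* We first create a solution. Let $\bar\psi>0$ be the mean of $\psi_n(0)$ over $n\notin I$. Put $\chi_n=\psi_n(0)-\bar\psi$ for $n\notin I$ and $\chi_n=0$ for $n\in I$. Since $\sum\chi_n=0$, we can append to $z_n$ a periodic coordinate, proportional to a parameter $\delta>0$, so that $s_n$ acquires the last coordinate $\delta\chi_n$.

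Keep the numbers $f_n$, and let $x^*=(0,1/\delta)$. For $n\notin I$, the new value $\psi_n(x^*)$ tends to $\bar\psi$ as $\delta\to0$. For $n\in I$, the functions $\psi_n$ and $\ell_n$ are unchanged and do not depend on the new coordinate. So for small $\delta$, condition (i) persists and $\ell_n(x^*)\le0$ for all $n$.

Now let $g_n=\nabla\ell_n$. For small $\lambda>0$, define

$$\nu_n=\Big(\lambda g_n,-\sqrt{1-\lambda^2\|g_n\|^2}\Big),\qquad p_n=\mathcal Bw_n-\lambda f_n\nu_n.$$

Let $\mathcal Q$ be the convex hull of $\mathcal Bx^*$ and the points $p_n$. The vectors $\nu_n$ have norm one, and

$$\langle\nu_n,\mathcal Bx^*-p_n\rangle=\lambda\ell_n(x^*),\qquad \langle\nu_n,p_m-p_n\rangle=\lambda\big(\ell_n(w_m)-f_m\langle\nu_n,\nu_m\rangle\big).$$

The product $\langle\nu_n,\nu_m\rangle$ tends to $1$ as $\lambda\to0$, and it equals $1$ if $\ell_n=\ell_m$. Hence all the displayed quantities are nonpositive for small $\lambda$, and $P_{\mathcal Q}\mathcal Bw_n=p_n$.

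It follows that $h(w_n)=\lambda^2f_n^2/2$ and $\nabla h(w_n)=\lambda^2f_ng_n$. The step of Algorithm 1 at $w_n$ is therefore $tf_ng_n/\|g_n\|^2=s_n$. The orbit is nonconstant because $s_n\ne0$. □

**Lemma 6.** *For every $k\ge3$ there is a smooth, unit-speed, self-contracted curve $\Gamma:(-\infty,T]\to\mathbb R^k$ with $T\ge ck$ and $\|\Gamma''\|\le K$. Its norm is nonincreasing, and $\Gamma(\tau)=(3-\tau)\mathbf e$ for $\tau\le0$, where $\mathbf e$ is a unit vector.*

*Proof.* For $0\le\phi\le k-1$, let $X(\phi)$ be the unit vector with positive coordinates proportional to $e^{-(\phi-j)^2}$, $0\le j<k$. Then

$$X_j'=2(j-\bar\jmath)X_j,\qquad \bar\jmath=\sum_j jX_j^2.$$

The probabilities $X_j^2$ are comparable to $e^{-2(\phi-j)^2}$, uniformly in $k$. Their variance is therefore bounded below and their fourth central moment is bounded above. This gives $c\le\|X'\|\le K$ and $\|X''\|\le K$. For $\tilde\phi\ge\phi$, the ratio $X_j(\tilde\phi)/X_j(\phi)$ is nondecreasing in $j$, so $\langle X'(\phi),X(\tilde\phi)\rangle\ge0$.

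Fix a smooth nonincreasing function $R$ with $R(u)=3-u$ for $u\le1$ and $R(u)=1$ for $u\ge3$. Fix a smooth nondecreasing function $\phi$ with $\phi(u)=0$ for $u\le0$ and $\phi(u)=u$ for $u\ge1$. Put $G(u)=R(u)X(\phi(u))$ for $u\le k-1$. If tildes denote values at a later parameter, then

$$\langle G',\tilde G-G\rangle=R'\big(\tilde R\langle X,\tilde X\rangle-R\big)+R\tilde R\phi'\langle X',\tilde X\rangle\ge0.$$

Thus $G$ is self-contracted. Also $\|G'\|\ge c$ and $\|G''\|\le K$. Parametrizing $G$ by arclength from $u=0$ gives $\Gamma$. □

**Theorem 7.** *Assume (A). If $\sigma_*+Kd^{-2/3}\le\sigma\le2\sigma_*$, then Algorithm 1 has a nonconstant periodic orbit on a consistent problem with $\mathcal C=\mathbb R^d$, $\mathcal Bx=(x,0)$ and a polytope $\mathcal Q\subset\mathbb R^{d+1}$.*

*Proof.* Put $\varepsilon=\kappa-1/t$, which is comparable to $\sigma-\sigma_*$. Take the curve of Lemma 6 with $k=d-1$. By enlarging $K$ we may assume $d\ge4$ and $T\ge1$. The orbit will follow $\Gamma$ and then jump back to its start.

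**Step 1: The inertial filter.** For periodic sequences, (5) gives $v_n=\sum_{j\ge0}\pi_jz_{n-j}$, where

$$\sum_j\pi_j\zeta^j=\mu\frac{1+(1-\zeta)(a-b\zeta)}{q(\zeta)}.$$

The coefficients decay exponentially, with $\sum\pi_j=1$ and $\sum j\pi_j=(\gamma^2-b)/\mu$.

Their partial sums are $H_j=\pi_0+\dots+\pi_j=\mu A_{j+1}$, where $A_{-2}=A_{-1}=0$ and $A_j=1+aA_{j-1}-bA_{j-2}$. Induction gives

$$0<1-\frac b{1-a}\le A_j\le\frac1{1-a}\qquad(j\ge0).$$

So the $H_j$ are bounded below by a positive constant. We can therefore fix $r<1$ so close to $1$ that the sums $\sum_{i\le j}\pi_ir^{-i}$ are positive and bounded.

Let $U$ be a random variable with law $(1-r)r^j$, $j\ge0$. By the choice of $r$, the convolution of this law with $(\pi_j)$ is a probability law with an exponential tail. Let $V$ have that law, independently of $U$. Then

$$\frac\mu2\big(1+2\,\mathbb E(V-U)\big)=\frac\mu2+\gamma^2-b=\kappa\mu^2.\tag{6}$$

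**Step 2: The sequence.** Fix a large constant $R_0$. Then put $\eta=c\sqrt\varepsilon$ with $c$ small. Let $\tau_n=-R_0+n\eta$, and let $N-1$ be the last index with $\tau_{N-1}\le T$. For all integers $n<N$, define

$$\bar z_n=\mathbb E\,\Gamma(\tau_{n-U}),\qquad \bar w_n=\sum_j\pi_j\bar z_{n-j}=\mathbb E\,\Gamma(\tau_{n-V}).$$

Let $(z_n)$ be the periodic extension of $\bar z_0,\dots,\bar z_{N-1}$, and define $w_n,s_n$ as in Lemma 5. These sequences are bounded independently of $d$ and $\eta$. For $0\le n\le N-2$,

$$\|s_n\|\le\mu\eta,\qquad s_n=-\mu\eta\,\Gamma'(\tau_n)+O(\eta^2).\tag{7}$$

The last step satisfies $c\le\|s_{N-1}\|\le K$.

Call $n\in[0,N-1]$ *early* if $n<\eta^{-1/2}$, and *late* otherwise. For late $n$, exponential decay gives $w_n=\bar w_n+O(\eta^9)$. For early $n$,

$$w_n=H_nz_0+(1-H_n)z_{N-1}+O(\eta^{1/2}).$$

Since $\langle\mathbf e,z_0\rangle\ge R_0$ and $\|z_{N-1}\|\le4$, a large enough $R_0$ ensures

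$$\langle\mathbf e,w_n\rangle\ge4\qquad\text{for early }n.\tag{8}$$

**Step 3: The gain per step.** Let $n\le N-2$ be late. Put $P=\Gamma(\tau_{n-U})$, $P'=\Gamma(\tau_{n+1-U})$ and $Z=\Gamma(\tau_{n-V})$. For every $y$,

$$\langle s_n,\bar w_n-y\rangle=\frac\mu2\mathbb E\big[\|P-y\|^2-\|P'-y\|^2\big]+\frac\mu2\mathbb E\big[\|P'-Z\|^2-\|P-Z\|^2\big].$$

Unit speed and bounded curvature give $\|\Gamma(\tau)-\Gamma(\tau')\|^2=(\tau-\tau')^2+O((\tau-\tau')^4)$. By (6), the second term is therefore $\kappa\mu^2\eta^2+O(\eta^4)$. By Lemma 6, the first term is nonnegative if $y=0$ or if $y=\Gamma(\tau_j)$ with $j>n$. For these $y$, (7) and the choice of $\eta$ yield

$$\psi_n(y)\ge\varepsilon\mu^2\eta^2-K\eta^4\ge\tfrac12\varepsilon\mu^2\eta^2\ge\eta^4.\tag{9}$$

Let $I=\{n\ge0:\tau_{n+1}\le0\}$. This set contains all early indices, and $s_n=\mu\eta\mathbf e$ on it. By (8) and (9), $\psi_n(0)\ge0$ on $I$. Moreover,

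$$\sum_{n\notin I}\psi_n(0)\ge\tfrac12\varepsilon\mu^2\eta^2(T/\eta-2)-K\ge c\,\varepsilon^{3/2}d-K.$$

This is positive if the constant in the theorem is large. So condition (ii) of Lemma 5 holds.

**Step 4: The function values.** Put $\lambda=t/\mu$ and $f_n=\exp(-\lambda\xi_n/\eta)$, where

$$\xi_n=3-\langle\mathbf e,w_n\rangle\quad(n\in I),\qquad \xi_n=\tau_n-\eta\,\mathbb EV\quad(n\notin I).$$

For late $n\in I$ the two formulas agree up to $O(\eta^9)$. Hence $f_m/f_n=e^{-\lambda(m-n)}(1+O(\eta^8))$ for late $m,n$. Let $m\ne n$, and write $j=m-n$ and $\Lambda=\ell_n(w_m)/f_n$. We always have $\Lambda\le K/\eta$. The following cases verify condition (i) for small $\eta$.

- *Both indices are in $I$.* Then $\Lambda=1+\log(f_m/f_n)\le f_m/f_n$. Equality forces $\xi_m=\xi_n$, and then $\ell_m=\ell_n$.
- *$m$ is early and $n\notin I$.* Then $\xi_m\le-1$ and $\xi_n\ge-K\eta$, so $f_m/f_n\ge e^{c/\eta}>\Lambda$.
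- *$n$ is early and $m\notin I$.* Then $\langle\mathbf e,w_m\rangle\le3+K\eta$, so $\Lambda<0$ by (8).
- *Both are late and $n=N-1$.* Then $j<0$ and $\Lambda\le1+K\eta|j|<f_m/f_n$.
- *Both are late, $n\le N-2$ and $|j|\le\eta^{-1/4}$.* By (7), $\Lambda=1-\lambda j+O(\eta^{1/2})$. This is less than $f_m/f_n$, because $1-x<e^{-x}$ for $x\ne0$ and $|\lambda j|\ge c$.
- *Both are late, $n\le N-2$ and $j<-\eta^{-1/4}$.* Then $f_m/f_n>K/\eta\ge\Lambda$.
- *Both are late and $j>\eta^{-1/4}$.* We have $\psi_n(\bar w_m)=\mathbb E\,\psi_n(\Gamma(\tau_{m-V}))$. Inequality (9) applies when $V<j$, and the event $V\ge j$ contributes $O(\eta^9)$. Thus $\psi_n(w_m)>0$, which means $\Lambda<0$.

Lemma 5 completes the proof. □

### Convergence beyond $\sigma_*$

The dimension enters only through the next lemma. It resembles the $\ell_1$ eluder estimates of Liu et al. (2022), but we need a bound independent of the number of points. The basis exchange in its proof is that of Awerbuch and Kleinberg (2008).

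**Lemma 8.** *Let $y_1,\dots,y_N$ lie in a ball of radius $R$ in $\mathbb R^d$. Let $\delta_i>0$, and let $\Psi_i$ be affine functions such that*

$$\Psi_i(y_i)\le-\delta_i^2,\qquad\|\nabla\Psi_i\|\le\delta_i,\qquad\Psi_i(y_j)\ge0\ \ (i<j),\qquad\sum_{i<j}\Psi_i(y_j)\le R^2\ \ \text{for each }j.$$

*Then $\sum_{i<N}\delta_i^2\le KR^2d\log2d$, with $K$ absolute.*

*Proof.* After translating and scaling, the ball is the unit ball. Consider only indices $i<N$. Each $\Psi_i$ vanishes somewhere in the ball, and $\delta_i^2\le\Psi_i(y_N)-\Psi_i(y_i)\le2\delta_i$. With $n=d+1$ and $\hat y=(y,1)$, we can thus write $\Psi_i(y)=\langle\xi_i,\hat y\rangle$, where $\|\xi_i\|\le2\delta_i$ and $\delta_i\le2$.

**Step 1: An entropy bound.** Fix a set $I$ of indices. Let $X_0$ be uniform in the ball of radius $1/8$ about $0\in\mathbb R^n$. For $i\in I$, let $\chi_i$ be Bernoulli variables of mean $p_i=\delta_i^2/8$, independent of each other and of $X_0$. Put $\chi_i=0$ for $i\notin I$, and define

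$$X_i=X_{i-1}+\chi_i\xi_i/\delta_i^2.$$

Let $F_i=\{x:\langle x,\hat y_i\rangle<-1/4\}$. We have $|\langle X_0,\hat y_i\rangle|<1/4$, and the sum $\sum_{k<i}\chi_k\Psi_k(y_i)/\delta_k^2$ is nonnegative. Hence $X_{i-1}\notin F_i$.

That sum has mean at most $1/8$, so it is at most $1/2$ with probability at least $3/4$. If this happens and $\chi_i=1$, then $X_i\in F_i$. Also $\mathbb E\|X_{N-1}\|\le\frac18+\frac14\sum_I\delta_i$. Lemma 4 gives

$$\frac34\sum_{i\in I}p_i\log\frac1{p_i}\le n+n\log\Big(1+2\sum_{i\in I}\delta_i\Big).\tag{10}$$

Let $I_0=\{i:\delta_i>1/2\}$ and $I_r=\{i:2^{-2^r}<\delta_i\le2^{-2^{r-1}}\}$ for $r\ge1$. Put $S_r=\sum_{I_r}\delta_i^2$. On $I_r$ we have $\log(1/p_i)\ge2^r\log2$, and $\sum_{I_r}\delta_i\le2^{2^r}S_r$. So (10) gives

$$S_r\le Kn\big(1+2^{-r}\log(1+2S_r)\big).$$

This implies first $S_r\le Kn^2$, and then $S_r\le Kn(1+2^{-r}\log n)$. Summing over $r$, the indices with $\delta_i>2^{-3n^2}$ contribute at most $Kn\log n$.

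**Step 2: Very small scales.** Let $\delta=2^{-j}$ with $j>3n^2$, and suppose that $I=\{i:\delta<\delta_i\le2\delta\}$ is nonempty. Step 1 gives $|I|\delta^2\le Kn^2$, so $\log(2|I|)\le Kj$.

Start with the standard basis of $\mathbb R^n$ divided by $|I|$, and scan $I$ in decreasing order. If $\hat y_i$ has a coordinate of modulus greater than $2$ in the current basis, replace the corresponding basis vector by $\hat y_i$. Each exchange at least doubles the absolute determinant, which never exceeds $2^n$. So there are at most $n\log_2(2|I|)\le Knj$ exchanges.

Let $G$ be a maximal group of indices scanned without an exchange. For $i\in G$, let $\zeta_i\in\mathbb R^n$ list the inner products of $\xi_i$ with the current basis vectors. Each basis vector is either an initial one or some $\hat y_k$ with $k>\max G$. Therefore $\sum_G\|\zeta_i\|_1\le n$. For $i<k$ in $G$,

$$\delta^2\le\Psi_i(y_k)-\Psi_k(y_k)\le2\|\zeta_i-\zeta_k\|_1.$$

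Put $\Lambda=\delta^{-1/n}/5\ge1$. By comparing volumes, at most $(1+4\Lambda)^n\le1/\delta$ of the vectors $\zeta_i$ have $\ell_1$ norm at most $\Lambda\delta^2$. At most $n/(\Lambda\delta^2)$ have larger norm. Hence $|G|\delta^2\le6n\delta^{1/n}$.

Counting all groups and exchanges gives $|I|\delta^2\le Kn^2j\,2^{-j/n}$. The sum of these bounds over $j>3n^2$ is at most an absolute constant. □

**Remark 9.** For a self-contracted sequence, take $\Psi_i(y)=\frac14(\|y_i-y\|^2-\|y_{i+1}-y\|^2)$. Lemma 8 then bounds the sum of its squared increments by $Kd\log2d$ times its squared diameter. The vertices of a regular simplex give the ratio $d$.

For an orbit of Algorithm 1, put

$$\Delta_n=x_{n+1}-x_n,\qquad\Theta_n=\|s_n+\mu\Delta_n\|^2+\|\Delta_n-\Delta_{n-1}\|^2.$$

The next proof uses a one-lag multiplier for the projection, in the manner of Lessard et al. (2016).

**Lemma 10.** *Assume (A) and (B). There is $c_0>0$ such that, for $2\le p<n$, $y\in\mathcal C$ and $\varepsilon\ge\kappa-1/t$,*

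$$\begin{aligned}&c_0\big(\|w_n-y\|^2+\|s_n\|^2\big)+\sum_{k=p+1}^n\big(\psi_k(y)+c_0\Theta_k\big)\\&\qquad\le K\big(\|w_p-y\|^2+\|s_p\|^2+\Theta_p\big)+\varepsilon\sum_{k=p+1}^n\|s_k\|^2.\end{aligned}\tag{11}$$

*Proof.* Keep $x_{p-1},\dots,x_{n+1}$ and $s_p,\dots,s_n$, and extend them to all integers as follows. Put $x_k=y$ for $k<p-1$, put $s_k=0$ outside $[p,n]$, and continue $(x_k)$ by requiring $u_k=0$ for $k>n$. Define $w_k=x_{k+1}+s_k$. Then $\Delta_k$ decays exponentially and $x_k\to z_{n+1}$.

Let $\alpha=(2\kappa-1)\mu=(\gamma+\gamma^2-2b)/\mu>0$, and consider

$$\Sigma=\sum_{k\in\mathbb Z}\Big[\langle u_k,w_k-y\rangle-\kappa\|s_k\|^2+\alpha\langle u_k-s_k,w_k-w_{k-1}\rangle\Big].$$

For $p<k\le n$, the vector $u_k-s_k=v_k-w_k$ is normal to $\mathcal C$ at $w_k$. The corresponding summand is therefore at least $\psi_k(y)-\varepsilon\|s_k\|^2$. The summands with $k>n$ vanish. Those with $k\le p$ have total modulus at most $K(\|w_p-y\|^2+\|s_p\|^2+\Theta_p)$.

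To bound $\Sigma$ from above, use (5) and the identity

$$x_{k+1}-\frac{z_k+z_{k+1}}2=-\frac{\gamma\Delta_k-b\Delta_{k-1}+u_k/2}{\mu}.$$

Write $\hat\Delta=\sum\Delta_k\zeta^k$, $\hat s=\sum s_k\zeta^k$ and $\lambda=|1-\zeta|^2$. Then $\hat u=-q\hat\Delta$, and Parseval's formula gives

$$-\Sigma=\frac\mu2\|z_{n+1}-y\|^2+\int_{|\zeta|=1}\Big(F_1\|\hat\Delta\|^2+\operatorname{Re}\langle F_2\hat\Delta,\hat s\rangle+F_3\|\hat s\|^2\Big),$$

where the integral uses normalized arclength and

$$F_1=\frac\mu2-\operatorname{Re}(\gamma\zeta-b\zeta^2)+\alpha\operatorname{Re}q,\qquad F_2=\alpha+q\,\big(1+\alpha(1-\bar\zeta)\big),\qquad F_3=\kappa+\frac{\alpha\lambda}2.$$

Expanding gives $4F_1F_3-|F_2|^2=\lambda(\Lambda_0+\Lambda_1\lambda)$, with

$$\Lambda_0=\frac{2\kappa}\mu\Big[2\gamma^4-b(1+\gamma+4\gamma^2+2\gamma^3)+2b^2(1+2\gamma)\Big]-(\gamma^2-b)^2,$$

$$\Lambda_1=b\alpha(1+\alpha)(\gamma^2-b\mu)/\mu.$$

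Under (B), we have $\Lambda_1\ge0$ and $2\kappa/\mu\ge\mu^{-2}$, and the square bracket is at least $\frac74\mu\gamma^4$. Thus $\Lambda_0\ge\frac34\gamma^4>0$.

Also $F_2/(2F_3)=\mu+O(|1-\zeta|)$. Completing the square shows that the integrand is at least $c(\|\hat s+\mu\hat\Delta\|^2+\lambda\|\hat\Delta\|^2)$. For the extended sequences, therefore,

$$-\Sigma\ge\frac\mu2\|z_{n+1}-y\|^2+c\sum_{k=p+1}^{n+1}\Theta_k.$$

Since $s_{n+1}=0$ in the extension, $\Theta_n+\Theta_{n+1}\ge c(\|\Delta_n\|^2+\|\Delta_{n-1}\|^2+\|s_n\|^2)$. Finally, $w_n-z_{n+1}$ is a fixed linear combination of these three vectors. This proves (11). □

For an interval $J$ of integers, write $\Theta(J)=\sum_{j\in J}\Theta_j$. Put $\theta=(1+1/(2\kappa))^{-1/2}<1$.

**Lemma 11.** *Let $t\ge1/\kappa$. For $j,k\in J$,*

$$\|s_j-s_k\|^2\le K|J|\Theta(J).\tag{12}$$

*Let $\bar s$ be a longest vector among the $s_k$, $k\in J$. Call $J$ straight if $\|\bar s\|^2>K_0|J|\Theta(J)$, where $K_0$ is a sufficiently large constant. If $J$ is straight and $k,j,j+1\in J$, then*

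$$\|s_k\|^2\ge\theta\|\bar s\|^2,\qquad\langle s_k,w_j-w_{j+1}\rangle\ge\tfrac12\|\bar s\|^2,\qquad0<f_{j+1}\le\theta^2f_j.\tag{13}$$

*Proof.* With $r_j=s_j+\mu\Delta_j$, we have

$$s_{j+1}-s_j=r_{j+1}-r_j-\mu(\Delta_{j+1}-\Delta_j),$$

$$\mu(w_j-w_{j+1})=s_{j+1}-r_{j+1}+\mu(s_j-s_{j+1}).$$

The Cauchy–Schwarz inequality gives (12), and the same bound for $\|\mu(w_j-w_{j+1})-s_k\|^2$. For large $K_0$, the first two inequalities in (13) follow, since $\mu\le1$. Then $f_j\ge\ell_{j+1}(w_j)\ge(1+t/2)f_{j+1}$ gives the third. □

**Lemma 12.** *Assume (A), (B) and $\operatorname{rank}\mathcal B\le d$. If $\sigma_*\le\sigma\le\sigma_*+c(d\log2d)^{-2/3}$, then $\sum_n(\|s_n\|^2+\Theta_n)<\infty$.*

*Proof.* Put

$$M=\max\{M_0,\lceil(d\log2d)^{1/3}\rceil\},\qquad\varepsilon=c_2M^{-2}.$$

The integer $M_0$ and the constant $c_2>0$ are fixed in Step 4, and no constant $K$ below depends on them. Choose $c$ in the statement so small that $\kappa-1/t\le\varepsilon$.

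Choose an integer $W\ge1$ with $\kappa\theta^{2W}/(1-\theta)\le c_0/2$. Fix $x^*\in\mathcal S$, $n_0=W+2$ and a horizon $N>n_0$. Put

$$D_k=\Theta\big([k-W,\min\{k+1,N\}]\big).$$

Each $\Theta_j$ occurs in at most $W+2$ of these sums. If $k<N$ and $f_{k+1}>f_k$, then $\{k,k+1\}$ is not straight, so

$$\|s_k\|^2\le KD_k.\tag{14}$$

**Step 1: Decreasing chains.** The values $f_k$ need not decrease, so we sort the indices into chains. For $k>n_0$, let $L_k=\lfloor\log_2f_k\rfloor$, with $L_k=-\infty$ if $f_k=0$. Set $L_{n_0}=-\infty$. For $n_0\le p<N$, define

$$\mathcal T_p=\{m\in(p,N]:\ L_p<L_m\le L_k\text{ for all }k\in(p,m]\}.$$

Every $m\in(n_0,N]$ with $s_m\ne0$ lies in exactly one chain, namely that of the last $p<m$ with $L_p<L_m$.

For $k>p$, put

$$\omega_p(k)=\max\{2^{L_m-L_k}:m\in\mathcal T_p,\ m\ge k\},$$

with value $0$ if there is no such $m$. Then $\omega_p=1$ on $\mathcal T_p$. For fixed $k$, the level $L_m\le L_k$ determines $p$, as the last index before $k$ whose level is below $L_m$. Hence

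$$\sum_p\omega_p(k)\le2.\tag{15}$$

Define

$$X_p=\sum_{m\in\mathcal T_p}\|s_m\|^2,\qquad E_p=D_p+\sum_{k>p}\omega_p(k)D_k,$$

except that $\|w_{n_0}-x^*\|^2+\|s_{n_0}\|^2$ is added to $E_{n_0}$. We prove by downward induction on $p$ that

$$\varepsilon X_p\le c_1E_p,\qquad c_1=\frac{c_0}{6(W+2)}.\tag{16}$$

We may assume $\mathcal T_p\ne\emptyset$. Put $Y=E_p+\varepsilon X_p$. Let $y^\circ=x^*$ if $p=n_0$, and $y^\circ=w_p$ otherwise. Then $f(y^\circ)\le f_m$ for all $m\in\mathcal T_p$. By (14), or by the definition of $E_{n_0}$,

$$\|w_p-y^\circ\|^2+\|s_p\|^2+\Theta_p\le KE_p.\tag{17}$$

**Step 2: Two estimates along a chain.** Fix $m\in\mathcal T_p$. Every index of $(p,m]$ outside $\mathcal T_p$ lies in a chain $\mathcal T_{p'}$ with $p<p'<m$. All these chains end before $m$, because $L_m\le L_{p'}$. The induction hypothesis and (15) give

$$\varepsilon\sum_{k=p+1}^m\|s_k\|^2\le\varepsilon X_p+3c_1\sum_{k=p+1}^{m-1}D_k\le\varepsilon X_p+\frac{c_0}2\Theta\big([p+1-W,m]\big).$$

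Let $n>p$ and $m-W\le n\le m$. Then $\Theta([p+1-W,m])\le D_p+\Theta((p,n])+D_m$. Thus (11) and (17) yield, for all $y\in\mathcal C$,

$$c_0\big(\|w_n-y\|^2+\|s_n\|^2\big)+\sum_{k=p+1}^n\psi_k(y)\le K\big(\|y-y^\circ\|^2+Y\big).\tag{18}$$

Next, for $p<k<m$, apply Lemma 11 to $\{k,k+1\}$. Whether or not this interval is straight,

$$\frac{\|s_k\|^2}{f_k}\le\theta\frac{\|s_{k+1}\|^2}{f_{k+1}}+K\frac{D_k}{f_k}.$$

Summing over $p<k<n$ and using $f_m/f_k\le2\omega_p(k)$ gives

$$\frac{f_m}t\sum_{k=p+1}^n\frac{\|s_k\|^2}{f_k}\le\frac\kappa{1-\theta}\frac{f_m}{f_n}\|s_n\|^2+KE_p.\tag{19}$$

By (4), the left side bounds the sum of the negative parts of the $\psi_k(y)$ whenever $f(y)\le f_m$.

**Step 3: The size of a chain.** We claim that, for $m\in\mathcal T_p$,

$$\|s_m\|^2+\|w_m-y^\circ\|^2+\sum_{k=p+1}^m|\psi_k(w_m)|\le KY.\tag{20}$$

Let $J=[m-W,m]$. If $J$ is not straight, then $\|s_m\|^2\le KD_m\le KY$. If $J$ is straight and contains $p$, then $\|s_m\|^2\le KY$ by (13) and (17).

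In the remaining case, take $n=m-W>p$, so that $f_m\le\theta^{2W}f_n$. Inequalities (18) and (19), with $y=y^\circ$, give

$$c_0\|s_n\|^2\le KY+\frac{c_0}2\|s_n\|^2.$$

By (13), we again obtain $\|s_m\|^2\le KY$.

Now use (18) and (19) with $n=m$. Taking $y=y^\circ$ bounds the second term in (20). Taking $y=w_m$ then bounds the third.

**Step 4: Blocks.** Split $\mathcal T_p$ into maximal runs of consecutive integers. Cut each run, from the left, into blocks of $3M$ indices and a shorter remainder.

If a run ends at $k<\max\mathcal T_p$, then $L_{k+1}>L_k$, and (14) applies to $s_k$. At the end of the last run, (20) applies. Together with (12), this shows that the remainders contribute at most $KM^2Y$ to $X_p$. The blocks that are not straight contribute at most $KM^2E_p$, by definition.

Let $[m_i,m_i+3M-1]$ be the straight blocks in increasing order, with longest steps $\bar s_i$. Put $\varepsilon'=2\theta^{2M}/t$. We take $M_0$ large enough that $\varepsilon'\le1/t$. Define

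$$y_i=w_{m_i},\qquad\delta_i=\frac M4\|\bar s_i\|,\qquad\Psi_i=\frac18\sum_{k=m_i+M}^{m_i+2M-1}\big(\psi_k+\varepsilon'\|s_k\|^2\big).$$

We check the hypotheses of Lemma 8. Clearly $\|\nabla\Psi_i\|\le\delta_i$. For $k$ in the middle third of block $i$, (13) gives $\langle s_k,w_k-y_i\rangle\le-M\|\bar s_i\|^2/2$. Hence $\Psi_i(y_i)\le-\delta_i^2$.

Levels do not increase along the chain. So for $j>i$ and the same indices $k$,

$$f(y_j)\le2f_{m_i+3M-1}\le2\theta^{2M}f_k.$$

By (4), $\Psi_i(y_j)\ge0$. Finally, (20) supplies the remaining hypotheses with $R^2=K(Y+\varepsilon'X_p)$.

All gradients $\nabla\Psi_i$ lie in the range of $\mathcal B^*$, which has dimension at most $d$. We may therefore project the points onto this range and apply Lemma 8. Block $i$ contributes at most $48\delta_i^2/M$ to $X_p$, and the last block contributes at most $KMY$ by (20). Since $d\log2d\le M^3$, we obtain

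$$X_p\le K_1M^2\big(E_p+(\varepsilon+\varepsilon')X_p\big)$$

for a constant $K_1$.

Choose $M_0$ so that $K_1M^2\varepsilon'\le1/4$ for all $M\ge M_0$. Choose $c_2$ so that $K_1c_2\le\min\{1/4,c_1/2\}$. Then $X_p\le2K_1M^2E_p$, which proves (16).

**Step 5: Summation.** Sum (16) over $p$ and use (15). With a finite $K_*$ that depends on the orbit but not on $N$,

$$\varepsilon\sum_{k=n_0+1}^N\|s_k\|^2\le K_*+\frac{c_0}2\sum_{k=n_0+1}^N\Theta_k.\tag{21}$$

Insert this in (11) with $p=n_0$, $n=N$ and $y=x^*$. Since $\psi_k(x^*)\ge0$, the sums $\sum_{k\le N}\Theta_k$ are bounded. By (21), so are the sums $\sum_{k\le N}\|s_k\|^2$. □

**Theorem 13.** *Assume (A), (B) and $\mathcal S\ne\emptyset$. If $\operatorname{rank}\mathcal B\le d$ and*

$$0<\sigma\le\sigma_*+c(d\log2d)^{-2/3},$$

*then every orbit of Algorithm 1 converges weakly to a point of $\mathcal S$. For $0<\sigma<\sigma_*$, no assumption on the rank is needed.*

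*Proof.* If $\sigma<\sigma_*$, use (11) with $y\in\mathcal S$ and $\varepsilon=\kappa-1/t<0$. Otherwise use Lemma 12. In both cases $\sum(\|s_n\|^2+\Theta_n)<\infty$. Hence $\Delta_n$, $u_n$, $z_n-w_n$ and $x_n-w_n$ are square summable.

For $x^*\in\mathcal S$, Remark 1 and (4) give $\langle u_n,w_n-x^*\rangle\ge0$. By (5),

$$\|z_{n+1}-x^*\|^2\le\|z_n-x^*\|^2+\frac2\mu\|u_n\|\|z_n-w_n\|+\frac{\|u_n\|^2}{\mu^2}.$$

The last two terms are summable, so $\|z_n-x^*\|$ and $\|x_n-x^*\|$ converge.

Moreover, $w_n\in\mathcal C$ and $f_n\le\|\mathcal B\|\|s_n\|/t\to0$. Since $\mathcal C$ is weakly closed and $f$ is weakly lower semicontinuous, every weak cluster point lies in $\mathcal S$. Lemma 3 applies. □

**Corollary 14.** *(a) Assume (A) and (B). Let $\sigma_d$ be the supremum of the numbers $\bar\sigma$ such that, for all $0<\sigma<\bar\sigma$, every orbit converges on every consistent problem with $\mathcal H_1=\mathbb R^d$. Then*

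$$c(d\log2d)^{-2/3}\le\sigma_d-\sigma_*\le Kd^{-2/3}.$$

*The left inequality holds for every $d$, and the right one for all large $d$.*

*(b) Take $\sigma=2$ and $\gamma_2=0$. With absolute constants $c,K$, Algorithm 1 converges on every consistent problem in $\mathbb R^d$ if $0<\gamma_1\le\frac13+c(d\log2d)^{-2/3}$. It cycles on some such problem if $\frac13+Kd^{-2/3}\le\gamma_1\le\frac12$.*

*Proof.* Part (a) combines Theorems 7 and 13. In (b),

$$2-\sigma_*=\frac{2(3\gamma_1-1)}{1-\gamma_1+2\gamma_1^2}.$$

This is negative for $\gamma_1<1/3$. On $[1/3,1/2]$ we have $\sigma_*\ge1$, and the constants of both theorems are uniform. □

**Remark 15.** Some restriction beyond (A) is necessary in Theorem 13. With $\mathcal C=\mathbb R$, $\mathcal B=1$ and $\mathcal Q=\{0\}$, the sequence $x_n=(-1)^n$ is an orbit for $\sigma=2+2/(1+2a+2b)$. If $a=b>0$, this value is below $4$, whereas $\sigma_*>4$. We do not claim that (B) is the weakest possible restriction.

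## NUMERICAL ILLUSTRATION

Table 1 evaluates formula (2). No simulations are involved.

**Table 1: The limiting step factor.**

| $(\gamma_1,\gamma_2)$ | $\sigma_*$ | (B) holds | $\beta\rho$ used by Mohammed et al. (2026) |
|---|---|---|---|
| $(1/3,\,0)$ | $2$ | yes | – |
| $(0.5,\,0)$ | $1$ | yes | – |
| $(0.5,\,-0.01)$ | $\approx1.072$ | yes | – |
| $(0.3,\,-0.05)$ | $\approx2.903$ | no | $2.975$ |
| $(0.5,\,-0.1)$ | $2$ | no | $2.7$ |

Both experimental settings lie in $(\sigma_*,2\sigma_*]$. Theorem 7 does not require (B), so each setting produces a cycle on some consistent Euclidean problem of sufficiently large dimension. No convergence theorem valid in all dimensions can cover either setting. This makes no claim about the particular random instances tested in that paper.

## CONCLUSION

Under (A), the step range of TISGA in $\mathbb R^d$ cannot extend more than $O(d^{-2/3})$ beyond $\sigma_*$. Under (A) and (B), it does extend by at least a constant multiple of $(d\log2d)^{-2/3}$. The same extension holds in Hilbert space when the operator has rank at most $d$.

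Two questions remain open. The first is whether the logarithm, which comes only from Lemma 8, can be removed. The second is the critical step in dimension $d$ when $\gamma_2$ is more negative than (B) allows.
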